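# Convex Calibrated Losses for Every Compact Separable Set of Mixing Matrices: 2c − 3 Scores Suffice and Can Be Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classification into $c$ classes from finitely many weak labels, when the mixing matrix may change with the instance and is only known to lie in a compact set. A *pool* is a mixture of instances that share a Bayes class. The set is *separable* if pools with disjoint Bayes classes never have the same weak-label distribution. Without separability, not even a constant classifier can be learned with a distribution-free sample bound. We prove that every compact separable set admits a smooth, strongly convex, classification-calibrated loss with $2c-3$ scores and a nonlinear prediction rule, whatever the number of weak labels. This number is optimal: for a simple forced-choice annotator, no convex calibrated loss has fewer scores. We also determine the reach of virtual labels, the standard linear correction of a supervised loss. A convex loss with $c-1$ scores that is calibrated on all pools exists if and only if virtual labels exist. Finally, we find the exact number of scores that a convex loss needs for a square-root regret bound on pools, which can be as large as $c(c-1)/2$.

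## 1 Introduction

Training labels are often noisy, ambiguous or indirect. Their relation to the true class is described by a mixing matrix. If this matrix is known and has a left inverse, a supervised loss can be corrected linearly [11, 15], and corrected losses can be made convex and bounded below [18]. In practice the matrix is rarely known, and it may vary between instances. One then needs a single loss that is consistent for a whole set of matrices.

Cour et al. [7] gave a convex loss of this kind for partial labels, under conditions on the label distribution, and Cid-Sueiro [5] studied proper losses for sets of matrices. Cid-Sueiro, García-García and Santos-Rodríguez [6] turned to classification calibration. They applied a matrix $\tilde Y$ of *virtual labels* to a supervised loss and arrived at the mixing matrices $M$ with

$$\tilde Y M=\lambda I+\mathbf 1v^\top,\qquad \lambda>0, \tag{1}$$

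where $\lambda$ and $v$ may depend on $M$. They also observed that nonnegative virtual labels preserve convexity.

That analysis concerns one way of building a loss. It does not say whether other convex losses can handle more uncertainty about the annotator. The answer depends on how many scores the predictor may output. With $d$ weak labels, $d-1$ scores can estimate the entire weak-label distribution, but $d$ can be $2^c$ already for candidate sets. With clean labels, $c-1$ scores are necessary and sufficient [12].

Our contributions, for compact sets of mixing matrices, are as follows.

1. Separability, which is necessary for distribution-free learning, is equivalent to a version of (1) with a separate factor $\lambda$ for each pair of classes (Section 3).
2. Every separable set has a smooth, strongly convex, calibrated loss with $2c-3$ scores. The scores are not tied to fixed pairs of classes: the minimizer itself selects the pairs to compare (Section 4).
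3. For some separable sets, every convex calibrated loss needs $2c-3$ scores, whatever its prediction rule (Section 3.2).
4. A convex loss with $c-1$ scores can be calibrated on all pools exactly when (1) has a common solution $\tilde Y$. Within this class of losses, virtual labels are therefore complete (Section 5.1).
5. The number of scores that a convex loss needs for a square-root regret bound on pools equals an explicit rank (Section 5.2).

Separation of convex hulls is a classical condition in hypothesis testing [10], and related conditions govern learning from indirect or noisy supervision [16, 17]. The least number of scores of a convex calibrated loss was introduced by Ramaswamy and Agarwal [12]. Their lower bounds, and those of [1, 9], use a flat of distributions that share a minimizer. We start from the same flats and accumulate their constraints along a chain of limits. For ranking from pairwise preferences, convex losses with one score per item fail [4, 8], while least squares with quadratically many scores succeeds [13]. The latter idea gives $c(c-1)/2$ scores in our problem. To our knowledge, no general bound linear in $c$ was known.

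## 2 Formulation

### 2.1 Notation

The classes are $1,\dots,c$, with $c\ge2$. Unit vectors are written $e_i$, the all-ones vector is $\mathbf 1$, and inequalities between vectors hold componentwise. For $\eta\in\mathbb R^c$, the set of indices of its largest entries is $\mathcal I(\eta)$. We call these the Bayes classes of $\eta$.

### 2.2 Weak Labels and Pools

Weak labels take values in a set $\mathcal Z$ of size $d$. Let $\mathcal Q$ be a nonempty set of $d\times c$ column-stochastic matrices. An instance $x$ has a class posterior $\eta(x)$ and a mixing matrix $M(x)\in\mathcal Q$, and its weak label has distribution $M(x)\eta(x)$. The learner knows $\mathcal Q$ and sees independent pairs $(x,z)$. We discard any weak label whose row vanishes in every matrix of $\mathcal Q$.

A predictor that treats several instances alike is trained on a mixture of their weak labels. If these instances share a Bayes class, there is still a prediction that is optimal for all of them.

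**Definition 1 (Pool).** A *pool* is a finite sum

$$(p,\eta)=\sum_t(M_t\eta_t,\ \eta_t), \tag{2}$$

where $M_t\in\mathcal Q$ and the nonzero vectors $\eta_t\ge0$ have a Bayes class in common. It is *normalized* if its mass $\mathbf 1^\top p=\mathbf 1^\top\eta$ equals one.

Note that $\mathcal I(\eta)=\bigcap_t\mathcal I(\eta_t)$.

**Definition 2 (Separability).** $\mathcal Q$ is *separable* if there are no two pools $(p,\eta)$ and $(p,\eta')$ with the same $p$ and with $\mathcal I(\eta)\cap\mathcal I(\eta')=\emptyset$.

The usual mixture argument shows that this is a minimal requirement.

**Proposition 1.** *Suppose that $\mathcal Q$ is not separable and the instance space is infinite. There is $\gamma>0$ such that, for every learner and every sample size, some distribution with $M(x)\in\mathcal Q$ and a constant Bayes classifier forces an expected excess error of at least $\gamma$.*

*Proof.* Take two normalized pools that violate Definition 2. Let $x$ be uniform on a finite set so large that the training points and the test point are all distinct with probability at least $1/2$. Choose one of the two pools at random. Then assign its components to the instances independently: with probability $\mathbf 1^\top\eta_t$, an instance receives the matrix $M_t$ and the posterior $\eta_t/\mathbf 1^\top\eta_t$. Every resulting distribution has a constant Bayes classifier.

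When the points are distinct, the weak labels are independent draws from $p$. They are independent of the chosen pool and of the component assigned to the test point. Every prediction is suboptimal for one of the two pools, so the average excess error is bounded below by a positive constant. Some assignment does at least as badly as the average. ∎

### 2.3 Convex Losses and Calibration

A *convex loss with $k$ scores* is a function $\Psi:\mathcal Z\times\mathbb R^k\to[0,\infty)$, convex in its second argument, together with a prediction rule $\mathrm{pred}:\mathbb R^k\to\{1,\dots,c\}$. A loss on $\mathbb R^c$ that is invariant under $f\mapsto f+t\mathbf 1$ and predicts by argmax counts as having $c-1$ scores. For $p\ge0$, the risk, minimal risk and regret are

$$L(f;p)=\sum_zp_z\Psi(z,f),\qquad B(p)=\inf_fL(f;p),\qquad R(f;p)=L(f;p)-B(p).$$

**Definition 3 (Calibration).** The loss is *calibrated at* $(p,\eta)$ if

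$$\inf\{R(f;p):\mathrm{pred}(f)\notin\mathcal I(\eta)\}>0 .$$

It is *$\mathcal Q$-classification-calibrated* ($\mathcal Q$-CC) if this holds at $(M\eta,\eta)$ for all $M\in\mathcal Q$ and all probability vectors $\eta$. It is *pool-calibrated* if this holds at every pool.

This is the standard notion of calibration [12, 14, 19]. Unlike the simplified definition in [6], it also constrains posteriors with several Bayes classes. Consistency requires this, as an instance space with one point shows, and our lower bounds use it.

A pool-calibrated loss is $\mathcal Q$-CC. Our construction has the stronger of the two properties, while the matching lower bound assumes only the weaker one.

## 3 Characterization of Separable Sets

### 3.1 Pairwise Virtual Labels

**Definition 4.** A *pairwise virtual label* for classes $i\ne j$ is a vector $h_{ij}\in\mathbb R^d$ such that

$$h_{ij}^\top M=\lambda_{ij}(M)\,(e_i-e_j)^\top,\quad \lambda_{ij}(M)>0,\qquad\text{for all }M\in\mathcal Q. \tag{3}$$

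We say that $\mathcal Q$ *has pairwise virtual labels* if every pair has one, and we take $h_{ji}=-h_{ij}$.

For a pool (2), the margins $w_{ij}=h_{ij}^\top p$ equal $\sum_t\lambda_{ij}(M_t)(\eta_{t,i}-\eta_{t,j})$. Hence, for $i\in\mathcal I(\eta)$ and $j\ne i$,

$$w_{ij}=0\ \text{ if } j\in\mathcal I(\eta),\qquad w_{ij}>0\ \text{ if } j\notin\mathcal I(\eta). \tag{4}$$

*Example 1 (Virtual labels).* If (1) holds on $\mathcal Q$, the differences between rows of $\tilde Y$ satisfy (3), with the same factor for all pairs. The convex losses of [6] with $\tilde Y\ge0$ are pool-calibrated whenever the underlying supervised loss is calibrated, because $\tilde Yp\ge0$ and $\mathcal I(\tilde Yp)=\mathcal I(\eta)$ for every pool.

*Example 2 (Forced choice).* An annotator is shown a uniformly random pair of classes $\{a,b\}$ and must choose one. If the true class is in the pair, it is chosen with probability $(1+\lambda_{ab})/2$. Otherwise the choice is a fair coin. The weak label $(a,b)$ means "$a$ rather than $b$", so $d=c(c-1)$ and

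$$(M\eta)_{(a,b)}=\frac{1+\lambda_{ab}(\eta_a-\eta_b)}{d}. \tag{5}$$

Fix $0<\lambda_-<\lambda_+\le1$, and let $\mathcal Q_{\rm fc}$ contain all such matrices with $\lambda_{ab}=\lambda_{ba}\in[\lambda_-,\lambda_+]$. Thus some pairs may be harder to tell apart than others. The vectors $h_{ab}=e_{(a,b)}-e_{(b,a)}$ are pairwise virtual labels.

### 3.2 The Number of Scores

**Theorem 1.** *For a compact set $\mathcal Q$, the following are equivalent.*

*(a) $\mathcal Q$ is separable.*

*(b) $\mathcal Q$ has pairwise virtual labels.*

*(c) There is a pool-calibrated convex loss with $2c-3$ scores.*

*The loss in (c) can be taken infinitely differentiable and strongly convex.*

The main implication, from (b) to (c), is proved in Section 4. The others are proved in the Appendix, as is the following lower bound.

**Theorem 2.** *For every $c\ge2$ and every $0<\lambda_-<\lambda_+\le1$, each convex $\mathcal Q_{\rm fc}$-CC loss has at least $2c-3$ scores.*

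Theorem 2 assumes neither smoothness nor the existence of minimizers. If the reliabilities $\lambda_{ab}$ were known, the mixing matrix would have a left inverse and $c-1$ scores would suffice. An arbitrarily small uncertainty about them raises the number to exactly $2c-3$.

Separability cannot be replaced by the weaker condition that $M\eta$ determines the Bayes classes.

*Example 3 (A curved boundary).* Let $c=2$ and $0<r_1<r_2<1/d$. Let $\mathcal Q$ contain the matrices with columns $\mathbf 1/d+r_1\theta$ and $\mathbf 1/d+r_2\theta$, for all unit vectors $\theta\perp\mathbf 1$. The distance from $M\eta$ to $\mathbf 1/d$ determines $\eta$. Nevertheless, every convex $\mathcal Q$-CC loss needs $d-1$ scores, as we check in the Appendix.

## 4 A Convex Loss with 2c − 3 Scores

Place the classes on a line. We use $c-1$ scores to compare neighbours. A class that loses a comparison receives a positive penalty. Each of the $c-2$ interior classes owns one further score, which compares the nearest classes on its left and right whose penalties are less than half of its own. In this way, consecutive unpenalized classes are always compared.

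The definition is circular, since the penalties determine the comparisons and the comparisons determine the penalties. We resolve the circle by a contraction, and then show that the whole mechanism can be realized by the minimizer of a convex function.

### 4.1 Gates and Penalties

Index the scores $f_m$ by the $2c-3$ *slots*

$$m\in\{\tfrac32,\,2,\,\tfrac52,\,\dots,\,c-\tfrac12\}.$$

Let $\rho(t)=e^{-1/t}$ for $t>0$ and $\rho(t)=0$ for $t\le0$. This function is smooth, it and each of its derivatives are bounded, and $\rho'(0)=0$.

For a slot $m$, classes $a<m<b$ and a vector $s\in\mathbb R^c$, we define a *gate* $g_{mab}(s)\ge0$. If $m$ is not an integer, the gate is $1$ for $(a,b)=(m-\frac12,m+\frac12)$ and $0$ otherwise. If $m$ is an integer,

$$g_{mab}(s)=\rho(s_m-2s_a)\,\rho(s_m-2s_b)\prod_{l=a+1}^{b-1}\rho(2s_l-s_m). \tag{6}$$

When $g_{mab}(s)>0$, we say that slot $m$ *compares* $a$ and $b$.

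**Lemma 1.** *(i) For any $s$, each slot compares at most one pair.*

*(ii) If $a<b$, $s_a=s_b=0$, and $s_l>0$ for all classes $l$ strictly between them, then some slot compares $a$ and $b$.*

*Proof.* (i) Only integer slots need an argument. If (6) is positive, then $a$ and $b$ are the nearest classes on the two sides of $m$ whose entries are below $s_m/2$. This determines them.

(ii) If $b=a+1$, use $m=a+\frac12$. Otherwise let $m$ minimize $s_l$ over $a<l<b$. Then every factor in (6) is positive. ∎

If slot $m$ compares $a<b$, a positive score $f_m$ will penalize $b$ and a negative one will penalize $a$. Accordingly, put

$$T_j(s,f)=\sum_{a<m<j}g_{maj}(s)\,\rho(f_m)+\sum_{j<m<b}g_{mjb}(s)\,\rho(-f_m),$$

where $m$ runs over slots and $a,b$ over classes. The map $T=(T_1,\dots,T_c)$ and each of its derivatives are bounded. Fix $\varepsilon>0$ such that $\varepsilon\|D_sT\|\le\frac12$ everywhere. By the contraction principle, the equation

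$$s=\varepsilon\,T(s,f) \tag{7}$$

has a unique solution $s(f)$, and $s(f)\ge0$. We call it the vector of *penalties*.

By the implicit function theorem, $s$ is smooth and

$$\frac{\partial s}{\partial f_m}=\varepsilon\,(I-\varepsilon D_sT)^{-1}\frac{\partial T}{\partial f_m}.$$

The inverse has norm at most $2$, so the first and second derivatives of $s$ are bounded. Since $\rho'(0)=0$,

$$\frac{\partial s}{\partial f_m}(f)=0\quad\text{whenever } f_m=0. \tag{8}$$

### 4.2 The Loss

Suppose that $\mathcal Q$ has pairwise virtual labels, with entries $h_{ab}(z)$. Define

$$U_z(f)=\sum_{a<m<b}h_{ab}(z)\,g_{mab}(s(f))\,\tanh f_m ,$$

where the sum runs over all three indices. For a fixed slot $m$,

$$\frac{\partial U_z}{\partial f_m}=\frac{1}{\cosh^2 f_m}\sum_{a,b:\ a<m<b}h_{ab}(z)\,g_{mab}(s(f))+E_{zm}(f), \tag{9}$$

where

$$E_{zm}(f)=\sum_{a<n<b}h_{ab}(z)\,\tanh f_n\;\nabla g_{nab}(s(f))^\top\frac{\partial s}{\partial f_m}.$$

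The term $E_{zm}$ is the effect of the score $f_m$ on the gates. It has a bounded gradient, and by (8) it vanishes on the hyperplane $f_m=0$. Hence there is a constant $C>0$ such that, for all $z$, $m$ and $f$,

$$|U_z(f)|\le C,\qquad\|\nabla^2U_z(f)\|\le C,\qquad|E_{zm}(f)|\le C|f_m|. \tag{10}$$

The loss and its prediction rule are

$$\Psi(z,f)=1+\tfrac12\|f\|^2-\frac{U_z(f)}{2C},\qquad \mathrm{pred}(f)=\arg\min_j s_j(f), \tag{11}$$

with ties broken by the smallest index.

**Theorem 3.** *Let $\mathcal Q$ be any set, compact or not, with pairwise virtual labels. The loss (11) is positive and smooth, and its Hessian lies between $\frac12I$ and $\frac32I$. For every pool $(p,\eta)$, the minimizer $f^*$ of $L(\cdot\,;p)$ satisfies*

$$\{j:s_j(f^*)=0\}=\mathcal I(\eta). \tag{12}$$

*The loss is pool-calibrated.*

*Proof.* Positivity and the Hessian bounds follow from (10). Normalize the pool, and write $s=s(f^*)$ and $w_{ab}=h_{ab}^\top p$. By (9), stationarity in the coordinate $m$ reads

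$$f^*_m-\frac1{2C}\sum_zp_zE_{zm}(f^*)=\frac{1}{2C\cosh^2f_m^*}\sum_{a,b:\ a<m<b}g_{mab}(s)\,w_{ab}.$$

By (10), the left side differs from $f_m^*$ by at most $|f^*_m|/2$. It therefore has the same sign as $f_m^*$, with zero counted as a sign. By Lemma 1(i), at most one gate on the right is positive. Thus, whenever slot $m$ compares $a<b$,

$$\operatorname{sign}f_m^*=\operatorname{sign}w_{ab}.$$

Substituting this into (7), we obtain

$$s_j>0\iff\text{some slot compares } j \text{ with a class } l \text{ such that } w_{lj}>0. \tag{13}$$

Let $S=\{j:s_j=0\}$. If $i\in\mathcal I(\eta)$, then (4) gives $w_{li}\le0$ for all $l\neq i$, so $i\in S$.

Suppose that $S$ also contains a class outside $\mathcal I(\eta)$. List $S$ in increasing order. Some two consecutive members then consist of a class $i\in\mathcal I(\eta)$ and a class $j\notin\mathcal I(\eta)$. By Lemma 1(ii), a slot compares them. Since $w_{ij}>0$ by (4), equivalence (13) gives $s_j>0$. This contradiction proves (12).

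By (12) and the continuity of $s(\cdot)$, we have $\mathrm{pred}(f)\in\mathcal I(\eta)$ on a ball around $f^*$. Since $R(f;p)\ge\frac14\|f-f^*\|^2$, the loss is calibrated at $(p,\eta)$. ∎

Consistency follows for every distribution with $M(x)\in\mathcal Q$. If the $\Psi$-risks of predictors $f_n$ tend to the infimum over measurable predictors, strong convexity gives $f_n(x)\to f^*(x)$ in probability. Every subsequence then has a further subsequence along which, almost surely, the prediction is eventually a Bayes class. By dominated convergence, the classification error tends to the Bayes error.

*Example 4 (Condorcet winners).* The proof uses nothing about the margins except (4). Take any distribution of pairwise preferences, with $h_{ab}$ as in Example 2. If one item beats every other item by a strict majority, the minimizer of (11) selects it, even when the other preferences contain ties or cycles.

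## 5 The Reach of Virtual Labels

### 5.1 Losses with c − 1 Scores

The softmax cross-entropy and the pairwise comparison losses of [19] have $c-1$ scores. At this size, no convex loss is pool-calibrated for a compact set beyond those found in [6].

**Theorem 4.** *Let $\mathcal Q$ be compact. Every pool-calibrated convex loss has at least $c-1$ scores. One with exactly $c-1$ scores exists if and only if a single matrix $\tilde Y$ satisfies (1) for all $M\in\mathcal Q$.*

The proof is in the Appendix. Pool calibration cannot be weakened to $\mathcal Q$-CC in this characterization.

*Example 5 (Unknown sampling rates).* Let $c\ge3$. Given the true class $a$, let the weak label be $(a,b)$ with probability $\pi_{ab}$, for each $b\ne a$, and $\emptyset$ otherwise. The rates $\pi_{ab}=\pi_{ba}$ range freely over $[\frac1{2c},\frac1c]$. Set $\Psi((a,b),f)=\log(1+e^{f_b-f_a})$ and $\Psi(\emptyset,f)=0$, and predict by argmax.

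The risk is a sum of binary logistic risks, one for each pair. All of them approach their infima along $f=\log(\eta+\delta\mathbf 1)$ as $\delta\downarrow0$. A wrong prediction has a fixed positive cost in one of these terms, so the loss is $\mathcal Q$-CC with $c-1$ scores.

However, (1) has no common solution. Changing $\pi_{ab}$ alone leaves a third column of $\tilde YM$ fixed, and hence leaves $\lambda$ fixed. The columns of $\tilde Y$ for $(a,b)$ and $\emptyset$ must then differ by a multiple of $\mathbf 1$. So all columns of $\tilde YM$ agree up to multiples of $\mathbf 1$, which forces $\lambda=0$.

### 5.2 Regret Bounds

Theorem 3 gives no rate of convergence. Familiar smooth losses bound the excess error by the square root of the regret [2], and we can say exactly how many scores such a bound requires. For compact separable $\mathcal Q$, let

$$r(\mathcal Q)=\min\ \dim\operatorname{span}\{h_{ij}:i<j\},$$

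where the minimum is over all choices of pairwise virtual labels.

**Theorem 5.** *Let $\mathcal Q$ be compact and separable. There exist a convex loss with $k$ scores and a constant $\kappa$ such that*

$$\max_i\eta_i-\eta_{\mathrm{pred}(f)}\le\kappa\sqrt{R(f;p)} \tag{14}$$

*for all $f$ and all normalized pools $(p,\eta)$, if and only if $k\ge r(\mathcal Q)$.*

The proof is in the Appendix. For forced choice, varying one reliability at a time in (3) shows that the antisymmetric part of $h_{ij}$ is supported exactly on the pair $\{i,j\}$. Hence $r(\mathcal Q_{\rm fc})=c(c-1)/2$. For $c\ge4$, no convex loss with $2c-3$ scores satisfies (14) on this set.

## 6 Conclusions

For compact sets of mixing matrices, virtual labels describe exactly what a pool-calibrated convex loss can do with $c-1$ scores. With $c-2$ further scores, convex losses cover every separable set, and so every set that allows distribution-free learning. No smaller number does this.

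The loss that attains the bound has a nonlinear prediction rule, and we make no claim about its practical performance. Theorem 5 shows that the saving in scores can come at the expense of the usual regret bound. It remains open to compute the least number of scores for each individual separable set.

## Appendix

### Proof of Theorem 1

Choose $A_1,\dots,A_\nu\in\mathcal Q$ that span the linear span of $\mathcal Q$, and let $A=\sum_lA_l$. No row of $A$ vanishes, so $A\eta>0$ whenever $\eta>0$. Below, we call a vector $p$ a pool if it is the first component of one.

**Lemma 2.** *Let $\mathcal Q$ be compact, let $K\subseteq\mathbb R^d$ be a subspace, and let $\eta>0$ have exactly two Bayes classes $i$ and $j$. Suppose that no pairwise virtual label for $(i,j)$ is orthogonal to $K$. Then there is $v\in K$ such that, for all small $t>0$, the vector $A\eta+tv$ is a pool whose only Bayes class is $i$, and $A\eta-tv$ is a pool whose only Bayes class is $j$.*

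*Proof.* Let

$$N=\operatorname{span}\{Mx:M\in\mathcal Q,\ x_i=x_j\}=\Big\{\sum_lA_lx_l:\ x_{l,i}=x_{l,j}\text{ for all }l\Big\}.$$

Suppose that the compact convex set $\{Me_i:M\in\operatorname{conv}\mathcal Q\}$ misses the subspace $N+K$. Then some linear functional $h$ is positive on the set and zero on the subspace. For $M\in\mathcal Q$, the row $h^\top M$ vanishes on $\{x:x_i=x_j\}$ and is positive at $e_i$. So $h$ is a pairwise virtual label orthogonal to $K$, contrary to the hypothesis.

Hence $K$ contains a vector $v=\hat Me_i+\sum_lA_lx_l$ with $\hat M\in\operatorname{conv}\mathcal Q$ and $x_{l,i}=x_{l,j}$. We have

$$A\eta+tv=\sum_lA_l(\eta+tx_l)+t\hat Me_i .$$

For small $t>0$, each $\eta+tx_l$ is positive and has Bayes classes $\{i,j\}$. Expanding $\hat M$ as a convex combination exhibits a pool whose only Bayes class is $i$.

Since $\hat M(e_i+e_j)\in N$, we also have $-v\in\hat Me_j+N$. The same argument therefore applies to $A\eta-tv$. ∎

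If (b) fails, Lemma 2 with $K=\{0\}$ shows that (a) fails. Theorem 3 shows that (b) implies (c). Finally, suppose that a loss is calibrated at two pools $(p,\eta)$ and $(p,\eta')$. Every $f$ with small enough regret predicts a class in both $\mathcal I(\eta)$ and $\mathcal I(\eta')$. So (c) implies (a). ∎

### Two Lemmas on Convex Losses

Fix a convex loss with $k$ scores and a subspace $W\subseteq\mathbb R^d$. Orthogonal complements are taken inside $W$. The minimal risk $B$ is concave and finite, hence locally Lipschitz on the open positive orthant. For $p>0$, define

$$K(p)=\{v\in W:\ p\pm tv>0\text{ and }B(p+tv)+B(p-tv)=2B(p)\text{ for some }t>0\}.$$

The function $v\mapsto B(p+v)+B(p-v)$ is even and concave, with maximum $2B(p)$. Its maximizers form a symmetric convex set. So $K(p)$ is a subspace, and its defining identity holds for all smaller $t$ too. Put $\Lambda(p)=K(p)^\perp$.

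Call a subspace $\Lambda\subseteq W$ *sufficient at $p$* if $\dim\Lambda\le k$ and $B$ is affine on the set of positive vectors in $p+\Lambda^\perp$. Convergence of subspaces means convergence of their orthogonal projectors, so every sequence of subspaces has a convergent subsequence. Part (i) of the next lemma is the flat argument of [9, 12].

**Lemma 3.** *Let $p>0$.*

*(i) Some subspace is sufficient at $p$.*

*(ii) Every subspace sufficient at $p$ contains $\Lambda(p)$.*

*(iii) If $p_n\to p$, $\Lambda_n$ is sufficient at $p_n$, and $\Lambda_n\to\Lambda$, then $\Lambda$ is sufficient at $p$.*

*Proof.* Part (ii) holds because $\Lambda^\perp\subseteq K(p)$.

For (iii), take $v,v'\in\Lambda^\perp$ with $p+v>0$ and $p+v'>0$. Their projections $v_n,v_n'$ on $\Lambda_n^\perp$ converge to them. For large $n$, the function $B$ is affine on the segment from $p_n+v_n$ to $p_n+v_n'$, and this passes to the limit. The same argument works if $B$ is replaced at stage $n$ by a function $B_n$, provided that $B_n\to B$ locally uniformly.

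For (i), let $B_n$ be the minimal risk of $\Psi(z,f)+\|f\|^2/n$. The functions $B_n$ decrease to $B$, locally uniformly by Dini's theorem. At $p$ the minimum is attained at some $f_n$. The sum rule for subdifferentials gives a $k\times d$ matrix $G_n$ with $G_np=0$, whose columns are subgradients of the modified losses at $f_n$.

If $G_nv=0$ and $p+v>0$, then $f_n$ is also a minimizer at $p+v$. So $B_n$ is affine on this set. The subspaces $(W\cap\ker G_n)^\perp$ have dimension at most $k$, and any subsequential limit of them is sufficient at $p$. ∎

**Lemma 4.** *Let $p>0$ and $v\in W$, and let $j$ be a class. Suppose that the loss is calibrated at*

- *pairs $(p_n,\eta_n)$ with $p_n\to p$ and $\mathcal I(\eta_n)=\{j\}$, and*
- *pairs $(p+tv,\eta^t)$ with $j\notin\mathcal I(\eta^t)$, for all small $t>0$.*

*Then $v\notin K(p)$.*

*Proof.* If $v\in K(p)$, then for a small fixed $t$ and every $f$,

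$$R(f;p)=\tfrac12R(f;p+tv)+\tfrac12R(f;p-tv).$$

By calibration at $p+tv$, the regret $R(f;p)$ is bounded away from zero on $\{f:\mathrm{pred}(f)=j\}$.

By calibration at $p_n$, there are $f_n$ with $\mathrm{pred}(f_n)=j$ and $R(f_n;p_n)\to0$. Since $p\le(1+o(1))p_n$ and $\Psi\ge0$,

$$L(f_n;p)\le(1+o(1))\big(B(p_n)+o(1)\big)\to B(p).$$

Thus $R(f_n;p)\to0$, a contradiction. ∎

To verify Example 3, take $W=\{v:\mathbf 1^\top v=0\}$ and $p=\mathbf 1/d+\frac12(r_1+r_2)\theta$. The point $p$ is a limit of distributions whose only Bayes class is 1. For any nonzero $v\in W$, a small move along $v$ or $-v$ increases the distance to $\mathbf 1/d$ and makes 2 the only Bayes class. Lemma 4 gives $K(p)=\{0\}$, and Lemma 3 gives $k\ge\dim W=d-1$.

### Proof of Theorem 2

Fix a convex $\mathcal Q_{\rm fc}$-CC loss with $k$ scores. Let $W$ be the space of antisymmetric vectors, those with $v_{(a,b)}=-v_{(b,a)}$. For a set $S$ of classes, let $W_S\subseteq W$ consist of the vectors supported on pairs inside $S$. A *gradient* is a vector of $W_S$ with entries $\theta_a-\theta_b$ for $a,b\in S$, where $\theta\in\mathbb R^S$. The gradients form a space of dimension $|S|-1$.

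Let $M^\circ$ be the matrix whose reliabilities all equal $\lambda^\circ=(\lambda_-+\lambda_+)/2$. An *$S$-state* is a vector $p=M^\circ\eta$, where $\eta$ is a positive probability vector, $\mathcal I(\eta)=S$, and the entries of $\eta$ outside $S$ are distinct. Every state is positive. For an $S$-state $p$ with $|S|\ge2$, put

$$V=\Lambda(p)\cap W_S .$$

*Step 1: no nonzero gradient is orthogonal to $V$.* The orthogonal complement of $V$ in $W_S$ is the projection of $K(p)$ on $W_S$. Suppose, then, that some $v\in K(p)$ has $v_{(a,b)}=\theta_a-\theta_b$ inside $S$, with $\theta$ nonconstant. Shift $\theta$ to have sum zero, extend it by zero outside $S$, and put

$$\eta^t=\eta+\frac{d\,t}{\lambda^\circ}\,\theta .$$

For small $t>0$, we claim that $p+tv=M^t\eta^t$ for some $M^t\in\mathcal Q_{\rm fc}$. For pairs inside $S$, equation (5) holds with reliability $\lambda^\circ$. Every other pair has $\eta_a\ne\eta_b$, and (5) holds with reliability

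$$\frac{\lambda^\circ(\eta_a-\eta_b)+d\,t\,v_{(a,b)}}{\eta_a^t-\eta_b^t}.$$

This is symmetric in $a,b$ and tends to $\lambda^\circ$ as $t\to0$, which proves the claim.

Choose $j\in S$ with $\theta_j<\max_{a\in S}\theta_a$. Then $j\notin\mathcal I(\eta^t)$. On the other hand, raising $\eta_j$ slightly and renormalizing gives distributions that tend to $p$ and have $j$ as their only Bayes class. Lemma 4 now contradicts $v\in K(p)$.

In particular, $\dim V\ge|S|-1$.

*Step 2: if $|S|\ge3$, there is $j\in S$ such that the restriction of $V$ to the pairs containing $j$ has dimension at least two.* Form a graph on $S$ by joining $a$ and $b$ when the coordinate $(a,b)$ does not vanish identically on $V$. This graph is connected. Otherwise the indicator of a component would give a nonzero gradient orthogonal to $V$.

Suppose that the claim fails. Then the coordinates of any two edges with a common endpoint are proportional, as nonzero functionals on $V$. By connectedness, the coordinates of all edges are proportional. Hence $\dim V\le1$, contradicting Step 1.

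*Step 3: for every $S$-state $p$ with $|S|\ge2$, some subspace $\Lambda$ sufficient at $p$ satisfies*

$$\dim(\Lambda\cap W_S)\ge2|S|-3 .$$

We use induction on $|S|$. If $|S|=2$, any sufficient subspace works, since it contains $V$ and $\dim V\ge1$.

Let $|S|\ge3$, and take $j$ from Step 2. Lowering $\eta_j$ slightly and renormalizing gives $(S\setminus\{j\})$-states $p_n\to p$. By induction, there are subspaces $\Lambda_n$ sufficient at $p_n$, and subspaces

$$F_n\subseteq\Lambda_n\cap W_{S\setminus\{j\}},\qquad\dim F_n=2|S|-5 .$$

Along a subsequence, $\Lambda_n\to\Lambda$ and $F_n\to F$. Then $F\subseteq\Lambda\cap W_{S\setminus\{j\}}$ and $\dim F=2|S|-5$. By Lemma 3, the subspace $\Lambda$ is sufficient at $p$ and contains $V$. Thus $F+V\subseteq\Lambda\cap W_S$.

Restriction to the pairs containing $j$ annihilates $F$ and has rank at least two on $V$. Therefore $\dim(F+V)\ge2|S|-3$, which completes the induction.

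Taking $S=\{1,\dots,c\}$ gives $k\ge\dim\Lambda\ge2c-3$. ∎

### Proof of Theorem 4

If (1) has a common solution, the differences between rows of $\tilde Y$ show that $r(\mathcal Q)\le c-1$. The least-squares loss in the proof of Theorem 5 then gives a pool-calibrated loss with $c-1$ scores.

Conversely, fix a pool-calibrated convex loss with $k$ scores. Take $W=\mathbb R^d$, $p_0=A\mathbf 1$ and $\Lambda_0=\Lambda(p_0)$.

*Step 1: $Mx\notin K(p_0)$ for every $M\in\mathcal Q$ and every nonconstant $x\in\mathbb R^c$.* Write $x=x'+\alpha\mathbf 1$ with $x'\ge0$, and write $\alpha M=\sum_l\beta_lA_l$. For small $t>0$,

$$p_0+tMx=\sum_l(1+t\beta_l)A_l\mathbf 1+tMx'$$

is a pool with Bayes classes $\mathcal I(x)$. Choose $j\notin\mathcal I(x)$. The pools $A(\mathbf 1+e_j/n)$ tend to $p_0$ and have $j$ as their only Bayes class. Lemma 4 gives the claim.

It follows that every vector orthogonal to $M^\top\Lambda_0$ is constant. So $M^\top\Lambda_0$ contains all vectors with sum zero, and $k\ge\dim\Lambda_0\ge c-1$.

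From now on let $k=c-1$. By counting dimensions, $\Lambda_0$ is the only sufficient subspace at $p_0$, and

$$h\mapsto M^\top h\ \text{ is injective on }\Lambda_0\text{ for every }M\in\mathcal Q. \tag{15}$$

*Step 2: $\Lambda_0$ contains a pairwise virtual label for every $i\ne j$.* Let $p_n=A(\mathbf 1+(e_i+e_j)/n)$. Each $p_n$ is a limit of pools whose only Bayes class is $j$. If $\Lambda(p_n)$ contained no pairwise virtual label for $(i,j)$, Lemma 2 with $K=K(p_n)$ would contradict Lemma 4. So $\Lambda(p_n)$ contains such a label $h_n$, which we scale to have norm one.

Choose $\Lambda_n$ sufficient at $p_n$, so that $h_n\in\Lambda_n$. Along a subsequence, $h_n\to h$ and $\Lambda_n$ converges. By Lemma 3(iii), its limit is $\Lambda_0$. Thus $h$ is a unit vector of $\Lambda_0$, and $h^\top M$ is a nonnegative multiple of $(e_i-e_j)^\top$ for every $M\in\mathcal Q$. By (15), the multiple is positive.

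*Step 3: the factors can be made equal.* Scale the labels $h_{ij}\in\Lambda_0$ so that $\lambda_{ij}(A_1)=1$. By (15) for $A_1$, we have $h_{ji}=-h_{ij}$ and $h_{ij}+h_{jl}=h_{il}$ for distinct $i,j,l$. Applying any $M\in\mathcal Q$ gives

$$\lambda_{ij}(M)(e_i-e_j)+\lambda_{jl}(M)(e_j-e_l)=\lambda_{il}(M)(e_i-e_l).$$

So all the factors equal one number $\lambda(M)>0$. For $c=2$ this is automatic.

Let $\tilde Y$ have rows $h_{1c}^\top,\dots,h_{c-1,c}^\top,0$. Then $\tilde YM=\lambda(M)(I-\mathbf 1e_c^\top)$, which has the form (1). Adding a large constant to all entries of $\tilde Y$ preserves this form and makes the virtual labels nonnegative. ∎

### Proof of Theorem 5

*Sufficiency.* We use least squares, as in [13]. Choose pairwise virtual labels of norm one that span a space $H$ of dimension $r(\mathcal Q)$, and let $\Pi$ be the orthogonal projector on $H$. For $f\in H$, set

$$\Psi(z,f)=\|f-\Pi e_z\|^2,\qquad\mathrm{pred}(f)\in\arg\max_j\ \min_{l\ne j}h_{jl}^\top f .$$

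For a normalized pool, $R=R(f;p)=\|f-\Pi p\|^2$. Hence $|h_{jl}^\top f-w_{jl}|\le\sqrt R$ for all pairs. Let $i\in\mathcal I(\eta)$ and $j=\mathrm{pred}(f)\ne i$. By (4),

$$-w_{ij}+\sqrt R\ \ge\ \min_{l\neq j}h_{jl}^\top f\ \ge\ \min_{l\neq i}h_{il}^\top f\ \ge\ -\sqrt R .$$

By compactness, all factors in (3) are at least some $\lambda_*>0$. So $\lambda_*(\eta_i-\eta_j)\le w_{ij}\le2\sqrt R$. This is (14), and it implies pool calibration. Any additional scores can be left unused.

*Necessity.* Take $W=\mathbb R^d$ and $p_0=A\mathbf 1$. By Lemma 3, it suffices to show that $\Lambda(p_0)$ contains a pairwise virtual label for every pair.

Suppose that it contains none for $(i,j)$. After rescaling $v$, Lemma 2 gives $q>0$ and $v\in K(p_0)$ such that $q+v$ and $q-v$ are pools whose only Bayes classes are $i$ and $j$, respectively. Choose $\alpha>0$ with $p_0\pm\alpha v>0$ and $B(p_0+\alpha v)+B(p_0-\alpha v)=2B(p_0)$. Put

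$$\delta_n=\frac\alpha n,\qquad p_n^\pm=p_0+\delta_n(q\pm v),\qquad\varphi_n=\frac{B(p_0+\delta_nq)-B(p_0)}{\delta_n}.$$

The pools $p_n^\pm$ have bounded mass, and every prediction has excess error at least a constant times $\delta_n$ on one of them. By (14), there is $\gamma>0$ such that $R(f;p_n^+)+R(f;p_n^-)\ge\gamma\delta_n^2$ for all $f$ and $n$. Taking the infimum over $f$ gives

$$2B(p_0)+2\delta_n\varphi_n-B(p_n^+)-B(p_n^-)\ge\gamma\delta_n^2. \tag{16}$$

For $n\ge2$,

$$p_n^\pm=\Big(1-\frac1n\Big)(p_0+\delta_{n-1}q)+\frac1n(p_0\pm\alpha v).$$

Concavity therefore gives $B(p_n^+)+B(p_n^-)\ge2B(p_0)+2\delta_n\varphi_{n-1}$. Together with (16), this yields

$$\varphi_n-\varphi_{n-1}\ge\frac{\gamma\alpha}{2n}.$$

The harmonic series diverges, so $\varphi_n\to\infty$. This contradicts the Lipschitz continuity of $B$ near $p_0$. ∎
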